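\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Peng's Maximum Principle for Systems with\\ Noncommuting Fractional Noise}
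\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a multidimensional control system driven by a Brownian motion, with a controlled nonlinear coefficient, and by fractional Brownian motions with Hurst parameter $H>1/2$. The latter enter linearly, in the divergence sense, through constant symmetric matrices $A_1,\dots,A_m$. These matrices need not commute, and the control set need not be convex. For bounded coefficients with two bounded continuous derivatives in the state, we prove a pointwise second-order maximum principle. It is governed by the compact group $G$ generated by the matrices $e^{i\theta A_k}$. The generator of Peng's second adjoint equation is averaged over $G$, and the variational inequality holds after every rotation by $G$ of the increment of the Brownian coefficient. For $m\ge2$ and generic matrices, the inequality therefore involves the smallest eigenvalue of the second adjoint process. In an example with a random running cost, this condition is exact in the limit of weak fractional noise, although it is not necessary when that noise is absent.
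\end{abstract}

\section{Introduction}
The subject of this paper is the optimal control of the $\R^d$-valued system
\begin{equation}\label{state}
\d X_t=\sum_{k=1}^mA_kX_t\,\d B^k_t+\beta(t,X_t,u_t)\,\d W_t+b(t,X_t,u_t)\,\d t,\qquad X_0=x_0 .
\end{equation}
Here $B^1,\dots,B^m$ are independent fractional Brownian motions with Hurst parameter $H>1/2$, the integrals against them are divergence integrals, and $W$ is an independent real Brownian motion. The matrices $A_k$ are real and symmetric. The control takes values in a separable metric space $\UU$, and the cost to be minimized is
\begin{equation}\label{cost}
J(u)=\E\Big[\Phi(X_T)+\int_0^Tf(t,X_t,u_t)\,\d t\Big].
\end{equation}

Without fractional noise, the necessary condition for optimality is Peng's maximum principle \cite{P}. Buckdahn and Jing \cite{BJ} extended it to the scalar version of \eqref{state}. They treat $H<1/2$ and note that their argument applies to $H>1/2$ as well. It rests on a Girsanov transformation which removes the fractional integral. The transformation shifts the path of $B$ by an amount proportional to the noise coefficient, and it has no counterpart for matrices which do not commute. For other maximum principles with fractional noise we refer to Biagini \textit{et al.} \cite{BHOS}, Han \textit{et al.} \cite{HHS} and Buckdahn and Jing \cite{BJ2}. Horst and Zhang \cite{HZ} and Friz \textit{et al.} \cite{FHTZ} treat systems with a Brownian and a rough integral. Their equations can be solved for each rough path separately. Equation \eqref{state}, in contrast, couples different paths of $B$.

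Equations of divergence type with one linear noise coefficient were studied by Jien and Ma \cite{JM}, and linear Skorohod systems by Buckdahn and Nualart \cite{BN} and Buckdahn \textit{et al.} \cite{BMN}. Hu \cite{Hu} regards such equations as hyperbolic equations on the Wiener space. Lanconelli and Scorolli \cite{LS} and Scorolli \cite{S} use hyperbolic systems to approximate equations with diagonal noise. From this point of view \eqref{state} is a symmetric hyperbolic system, and we solve it by an energy estimate in the manner of Friedrichs \cite{F}. This gives second moments only. Already in finite dimensions, symmetric hyperbolic systems are well posed in $L^p$, $p\ne2$, only if their matrices commute (Brenner \cite{Br}). Peng's argument thus meets two obstacles. It needs fourth moments of the first variation, and it needs the second variation to be local in $\omega$.

Our main result, Theorem \ref{main}, is that a pointwise principle holds nevertheless. Let $G$ be the compact group generated by the unitary matrices $e^{i\theta A_k}$. Along an optimal control,
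\begin{equation}\label{intro}
\delta\Ham_t(v)+\frac12\min_{g\in G}\big\la P_t\,g\,\delta\beta_t(v),\,g\,\delta\beta_t(v)\big\ra\ge0,\qquad v\in\UU .
\end{equation}
Here $\delta\Ham$ and $\delta\beta$ are the increments of the Hamiltonian and of $\beta$, and $P$ solves a backward equation whose generator is Peng's generator averaged over $G$. The minimum has no effect if the $A_k$ commute. For $m\ge2$ and generic $A_k$, however small, it equals $\lambda_{\min}(P_t)|\delta\beta_t(v)|^2$.

The proof exploits the memory of $B$. A perturbation multiplied by a phase $e^{-iB(\psi)}$ from the past is afterwards rotated along a path in $G$, and $\psi$ can be chosen to produce almost any path. Rapid rotation replaces the $A_k$ by commuting averages. This is the mechanism of dynamical decoupling in quantum control \cite{VKL}. We use a diffuse spike variation (see \cite{LY}) whose spikes are switched on by such phases. To leading order its first variation solves a system with commuting noise, which has all moments. The remainder is small enough to be handled in $L^2$.

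We deal only with $H>1/2$. In this range the symmetry of the $A_k$ is, up to a change of basis, necessary for the state equation to be solvable for all bounded drifts; see Section 4.

Section 2 contains the setting and the facts about $G$ that we need. Section 3 derives the maximum principle, and Section 4 compares it with those of \cite{P} and \cite{BJ}. The longer proofs are collected in the Appendix.

\section{Preliminaries}
\subsection{General Setting and Fractional Brownian Motion}
We work on the completed product of the canonical spaces of $B=(B^1,\dots,B^m)$ and $W$ over $[0,T]$. The usual filtration of $(B,W)$ is $\FF=(\F_t)$, and $\E_B$ denotes integration over $B$ alone. We write $L^\alpha_\FF$ for the progressive processes in $L^\alpha(\Omega\times[0,T])$, and $\mu=\d t+\delta_T$. On $\C^d$ we put $\la x,y\ra=y^*x$. For Gaussian analysis we refer to \cite{N}. In particular, $B$ generates the same filtration as an $m$-dimensional Brownian motion $W^0$.

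Let $\HH$ be the completion of $L^2([0,T];\R^m)$ for
\[
\la\varphi,\psi\ra_\HH=\int_0^T\varphi^\sharp(t)\cdot\psi(t)\,\d t,\qquad
\varphi^\sharp(t)=H(2H-1)\int_0^T|t-s|^{2H-2}\varphi(s)\,\d s .
\]
The map $\varphi\mapsto\varphi^\sharp\in L^2$ extends continuously to $\HH$. Since the kernel is positive,
\begin{equation}\label{var}
\int_s^t|\varphi_k^\sharp(r)|\,\d r\le|\varphi|\,(t-s)^H ,
\end{equation}
where $|\varphi|$ is the norm in $\HH$. Let $B(\varphi)$ be the Wiener integral and $\Ex(\varphi)=\exp(B(\varphi)-\frac12\la\varphi,\varphi\ra_\HH)$. For complex $\varphi$ we use the bilinear extension of the inner product.

The next lemma expresses the memory of $B$. It is an elementary relative of the approximation theorem of Dipierro \textit{et al.} \cite{DSV}.

\begin{lemma}\label{memory}
For $0<t_*<T$, the functions $\psi^\sharp$ with $\psi\in C_c^\infty((0,t_*/2);\R^m)$ are dense in $L^1([t_*,T];\R^m)$.
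\end{lemma}
\begin{proof}
If a bounded function $\ell$ annihilates them, then $\int_{t_*}^T\ell(t)(t-s)^{2H-2}\d t=0$ for $0<s<t_*/2$. Differentiating at $s=0$ gives $\int_{t_*}^T\ell(t)t^{2H-2-n}\d t=0$ for all $n\ge0$. Polynomials in $1/t$ are dense in $C([t_*,T])$, so $\ell=0$.
\end{proof}

\subsection{Divergence Operator and Propagators}
A process $v\in L^2(\Omega\times[0,T];\R^m)$ has divergence $Y=\sum_k\int_0^Tv^k\d B^k\in L^2(\Omega)$ if and only if
\begin{equation}\label{div}
\E[FY]=\E\Big[F\int_0^T\varphi^\sharp(t)\cdot v_t\,\d t\Big]
\end{equation}
for all $F=\zeta\,\Ex(\varphi)$, where $\varphi\in\HH$ and $\zeta$ is a bounded functional of $W$. Indeed, these $F$ span a core of the Malliavin derivative $D$ with respect to $B$. A solution of \eqref{state} is a process in $L^2_\FF$ which satisfies the integrated equation at every $t$.

Let $A_k(\cdot)$ be bounded Borel functions with values in the Hermitian matrices. For $\ell\in L^1([0,T];\C^m)$ let $M_{t,s}(\ell)$ solve
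\[
\partial_tM_{t,s}=\sum_k\ell_k(t)A_k(t)M_{t,s},\qquad M_{s,s}=I .
\]
\begin{definition}
Let $s\le t$ and let $\xi\in L^2(\Omega;\C^d)$ be $\F_s^B\vee\F_T^W$-measurable. We denote by $U_{t,s}\xi$ the square integrable random vector, if there is one, such that
\begin{equation}\label{symbol}
\E_B[\Ex(\varphi)U_{t,s}\xi]=M_{t,s}(\varphi^\sharp)\,\E_B[\Ex(\varphi)\xi],\qquad\varphi\in\HH+i\HH .
\end{equation}
We call $U$ the propagator of the matrices $A_k(\cdot)$.
\end{definition}
Real $\varphi$, or purely imaginary $\varphi$, suffice to determine $U_{t,s}\xi$.

\subsection{Girsanov Transformations and the Group of the Noise}
We make the following hypothesis.

\medskip
\textbf{(H1)} $H\in(1/2,1)$, and $A_1,\dots,A_m$ are constant real symmetric $d\times d$ matrices.
\medskip

Let $G$ be the closed subgroup of $U(d)$ generated by the $e^{i\theta A_k}$, $\theta\in\R$, and let $\d g$ be its Haar probability measure. We put $M^g=g^*Mg$ and
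\[
C_k=\int_GA_k^g\,\d g .
\]
The group $G$ is stable under complex conjugation, so the $C_k$ are real and symmetric. They commute with $G$, hence with all $A_j^g$, hence with each other. Let $\lambda^\iota\in\R^m$ be their distinct joint eigenvalues and $\Pi_\iota$ the projections on the joint eigenspaces. Write $[M]=\sum_\iota\Pi_\iota M\Pi_\iota$, and let $\mathbb S$ be the space of real symmetric matrices with $M=[M]$.

Let $\tau_\psi$ be the Cameron--Martin shift, so that $\tau_\psi B(\varphi)=B(\varphi)+\la\psi,\varphi\ra_\HH$ and $\E[\tau_\psi F]=\E[\Ex(\psi)F]$. With $\lambda^\iota_t=\lambda^\iota1_{[0,t]}\in\HH$, we apply the transformation of \cite{BJ} on each eigenspace:
\[
V_t\xi=\sum_\iota\Ex(\lambda_t^\iota)\,\tau_{-\lambda_t^\iota}\Pi_\iota\xi,\qquad
\Theta_tM=\sum_\iota\tau_{\lambda_t^\iota}\big(\Ex(\lambda_t^\iota)\,\Pi_\iota M\Pi_\iota\big).
\]
Girsanov's theorem gives
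\begin{equation}\label{gir}
\E\la[M]V_t\xi,V_t\xi'\ra=\E\la(\Theta_tM)\xi,\xi'\ra .
\end{equation}
The operator $V_t$ is invertible, and so is $\Theta_t$ on matrices with $M=[M]$. These operators and their inverses preserve $\F_t$-measurability. They are bounded and strongly continuous in $t$ from $L^{\alpha'}$ to $L^\alpha$ when $1\le\alpha<\alpha'$. The operator $V_{t,s}=V_tV_s^{-1}$ has the same form as $V_t$, with $\lambda^\iota1_{(s,t]}$ in place of $\lambda^\iota_t$. By \eqref{symbol} it is the propagator of the $C_k$.

Let $Z$ and $S$ be the closed groups generated by the $e^{i\theta C_k}$ and by the $e^{i\theta(A_k-C_k)}$. The group $Z$ acts on the eigenspaces by distinct characters, so $\int_ZM^c\,\d c=[M]$. We also need to follow several Fourier modes at once. For a finite set $\Lambda\subset\mathbb Z^N\setminus\{0\}$, let $G_\Lambda\subset U(d)^\Lambda$ be the closed group generated by the families
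\begin{equation}\label{gen}
\big(e^{i(n\cdot x)A_k}\big)_{n\in\Lambda},\qquad x\in\R^N,\quad 1\le k\le m .
\end{equation}
Define $Z_\Lambda$ in the same way from the $C_k$. Each coordinate $g\mapsto g(n)$ maps $G_\Lambda$ onto $G$ and $Z_\Lambda$ onto $Z$, and therefore maps Haar measure to Haar measure. If $\pm n\in\Lambda$, then $g(-n)=\overline{g(n)}$.

\begin{lemma}\label{group}
We have $Z_\Lambda\subset G_\Lambda$ and $G=ZS$. If $g_0\in S$ and no two vectors of $\Lambda_0\subset\Lambda$ are parallel, there is $\hat g\in G_\Lambda$ with $\hat g(n)=g_0$ for all $n\in\Lambda_0$.
\end{lemma}
\begin{proof}
The Lie algebra of $G_\Lambda$ contains $(i(n\cdot x)A_k)_n$. It also contains the average of this element under conjugation, which is $(i(n\cdot x)C_k)_n$. Thus $Z_\Lambda\subset G_\Lambda$. In the same way $Z,S\subset G$, and the compact group $ZS$ contains the generators of $G$.

Let $\mathfrak s$ be the Lie algebra generated by the $i(A_k-C_k)$. Suppose that $Y\in\mathfrak s$ is orthogonal to $[\mathfrak s,\mathfrak s]$ for the trace form. By invariance of this form, $Y$ commutes with $\mathfrak s$. It also commutes with the $C_k$, hence with $G$. Therefore $\tr(YA_k)=\tr(YC_k)$. So $Y$ is orthogonal to the generators as well, and $Y=0$. This shows that $[\mathfrak s,\mathfrak s]=\mathfrak s$.

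Let $\mathfrak l$ be the Lie algebra of $G_{\Lambda_0}$ and fix $n\in\Lambda_0$. Call an ideal of $\mathfrak l$ full if its $n$-th projection contains $\mathfrak s$. For $n'\ne n$, the ideal of elements vanishing at $n'$ is full: choose $x$ with $n\cdot x=1$ and $n'\cdot x=0$. The intersection of two full ideals contains their bracket, so it is full. Hence $\mathfrak l\supset\mathfrak s^{\Lambda_0}$ and $G_{\Lambda_0}\supset S^{\Lambda_0}$. Finally, $G_\Lambda$ projects onto $G_{\Lambda_0}$.
\end{proof}

\begin{lemma}\label{gauge}
Fix $0<t_*<T$. For $\psi\in C_c^\infty((0,t_*/2);\R^m)$ consider the unitary matrices $\gamma_t^\psi=M_{t,t_*}(i\psi^\sharp)$.

(i) Let $U$ be the propagator of the $A_k$, and $U^\psi$ that of the $(\gamma^\psi_t)^*A_k\gamma^\psi_t$. For $t_*\le s\le t$, whenever one side is defined,
\begin{equation}\label{conj}
U_{t,s}\big(e^{-iB(\psi)}\gamma_s^\psi\xi\big)=e^{-iB(\psi)}\gamma_t^\psi\,U^\psi_{t,s}\xi .
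\end{equation}

(ii) Let $g:[t_*,T]\to G_\Lambda$ be a step function, with an arbitrary value at $T$. One can choose $\boldsymbol\psi\in C_c^\infty((0,t_*/2);\R^m)^N$ so that $\gamma^{n\cdot\boldsymbol\psi}$ is arbitrarily close to $g(n)$ in $L^1([t_*,T],\mu)$, for all $n\in\Lambda$ simultaneously.
\end{lemma}
\begin{proof}
Let $M^\psi$ be the fundamental matrix of the conjugated matrices. Differentiation shows that $M_{t,s}(i\varphi^\sharp+i\psi^\sharp)\gamma_s^\psi=\gamma_t^\psi M^\psi_{t,s}(i\varphi^\sharp)$. Testing \eqref{conj} against $e^{iB(\varphi+\psi)}$ proves (i).

For (ii) we may assume that the values of $g$ are finite products of the generators \eqref{gen}. Such a product equals $(M_{t,s}(i\,n\cdot\boldsymbol\ell))_n$ for a step function $\boldsymbol\ell$ with values in $(\R^m)^N$, and $t-s$ can be as small as we wish. We produce the initial value and each jump of $g$ in this way, including the jump at $T$. Then we approximate $\boldsymbol\ell$ by Lemma \ref{memory}. This suffices, because $M_{t,s}(\ell)$ is continuous in $\ell\in L^1$, uniformly in $s$ and $t$.
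\end{proof}

\section{Variational Inequality and the Maximum Principle}
\subsection{The Stochastic Control Problem}
An admissible control is any progressive process with values in $\UU$. The coefficients may be random.

\medskip
\textbf{(H2)} The functions $b,\beta,f$ are progressive, and $\Phi$ is $\F_T$-measurable. They are continuous in $u$ and of class $C^2$ in $x$, with uniformly bounded first and second derivatives in $x$. Moreover $b,\beta,\Phi$ are bounded, and $|f|$ is dominated by a process in $L^1_\FF$.
\medskip

Propagators are in general unbounded on $L^2$, so we use weights. A \emph{weight} is a process $w_t=\int_\HH\Ex(\psi)\,\nu_t(\d\psi)$, where $\nu$ is a positive Borel kernel such that
\[
\sup_t\int e^{c|\psi|^2}\nu_t(\d\psi)<\infty\quad\text{for every }c>0 .
\]
Weights need not be adapted. They have all moments, uniformly in $t$, and $1$ is a weight. For $\alpha\ge2$ put
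\[
\|X\|_{\alpha,w}^\alpha=\E\int w_t|X_t|^\alpha\mu(\d t),\qquad\|X\|_w=\|X\|_{2,w}.
\]
Let $\LL^\alpha$ be the space of progressive processes for which all the norms $\|\cdot\|_{\alpha,w}$ are finite. By H\"older's inequality each of them is dominated by the norm of $L^{\alpha'}(\mathbb P\otimes\mu)$ if $\alpha'>\alpha$. Integrands of $\d t$ and $\d W$ integrals are always set to zero at $T$.

Let $R_{t,s}$ be a measurable family of linear operators which act on the variable $B$ only and map $\F^B_s$-measurable variables to $\F^B_t$-measurable ones. We call it \emph{$\alpha$-regular} if
\begin{equation}\label{reg}
\E\big[\Ex(\psi)|R_{t,s}\xi|^\alpha\big]\le Ce^{C|\psi|(t-s)^H}\int\E\big[\Ex(\psi+\psi')|\xi|^\alpha\big]\,\pi_{s,t}(\d\psi'),\qquad\psi\in\HH,
\end{equation}
for a probability kernel $\pi_{s,t}$ carried by $\{|\psi'|\le C(t-s)^H\}$. It is understood that $R_{t,s}\xi$ is defined when the right side is finite for $\psi=0$. For $\Xi,\Psi\in\LL^\alpha$ we set
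\[
R\star(\Xi,\Psi)_t=\int_0^tR_{t,s}\Xi_s\,\d s+\int_0^tR_{t,s}\Psi_s\,\d W_s .
\]
The last integral is an It\^o integral in the filtration $(\F_T^B\vee\F_s^W)_s$. The result is $\F_t$-measurable, and we take a progressive version.

\begin{lemma}\label{prop}
Let $H>1/2$, and let $U$ be the propagator of Hermitian matrices with $\|A_k(t)\|\le a$.

(i) The family $U$ is $2$-regular, with $C$ and $\pi$ depending only on $a,m,H,T$. There are finite $\F_s^B$-measurable variables $L_{s,t}\ge0$, with exponential moments of all orders bounded in $s,t$, and a constant $C_0$, all independent of the matrices and of $a$, such that
\begin{equation}\label{energy}
\E|U_{t,s}\xi|^2\le\E\big[e^{C_0a^2+aL_{s,t}}|\xi|^2\big].
\end{equation}

(ii) Let $U^j$ be the propagator of Hermitian matrices $A^j_k(\cdot)$ bounded by $a$. If $A_k^j1_{(s,t_j]}\to A_k1_{(s,t]}$ weakly-$*$ in $L^\infty$, then $U^j_{t_j,s}\xi\to U_{t,s}\xi$ in $L^2$ for every $\xi\in L^4(\F_s)$.

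(iii) For $\kappa\in\{1,2\}$, the operators which act on the block $\iota$ as $\Ex(\phi)^\kappa\tau_{-\phi}$, $\phi=\lambda^\iota1_{(s,t]}$, are $\alpha$-regular for every $\alpha\ge2$. In particular this holds for $V_{t,s}$.
\end{lemma}

\begin{lemma}\label{iter}
Let $R$ be $\alpha$-regular and let $L>0$.

(i) For every weight $w$ there is a weight $w'$ with the following property. If $X,\rho,\Upsilon\in\LL^\alpha$, $X=\rho+R\star(\Xi,\Psi)$ and $|\Xi|+|\Psi|\le L|X|+\Upsilon$, then
\[
\|X\|_{\alpha,w}\le\|\rho\|_{\alpha,w'}+\|\Upsilon\|_{\alpha,w'} .
\]

(ii) Let $\Xi(t,x),\Psi(t,x)$ be progressive and $L$-Lipschitz in $x$, and let $\rho,\Xi(\cdot,0),\Psi(\cdot,0)\in\LL^\alpha$. Then $X=\rho+R\star(\Xi(\cdot,X),\Psi(\cdot,X))$ has a unique solution in $\LL^\alpha$. The Picard iterates converge to it, uniformly over data which are bounded in $\LL^\alpha$.
\end{lemma}

Both lemmas are proved in the Appendix. From now on $U$ is the propagator of the constant matrices $A_k$.

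\begin{proposition}\label{wp}
Under (H1) and (H2), equation \eqref{state} has a unique solution $X^u$ for every admissible control. It belongs to $\LL^2$ and satisfies
\[
X^u=U_{\cdot,0}x_0+U\star\big(b(\cdot,X^u,u),\beta(\cdot,X^u,u)\big).
\]
\end{proposition}
\begin{proof}
Let $X\in L^2_\FF$, $\Xi=b(\cdot,X,u)$ and $\Psi=\beta(\cdot,X,u)$. Take $F=\zeta\Ex(\varphi)$ as in \eqref{div}, with $\zeta=\E\zeta+\int_0^T\zeta'\d W$. Equation \eqref{state} says that $x(t)=\E[FX_t]$ solves
\[
\dot x=\sum_k\varphi_k^\sharp A_kx+\E[F\Xi_t]+\E[\Ex(\varphi)\zeta'_t\Psi_t],\qquad x(0)=\E[F]x_0,
\]
for every such $F$. By variation of constants and \eqref{symbol}, this is equivalent to the stated formula. As $\Xi$ and $\Psi$ are bounded, the formula implies $X\in\LL^2$. Lemma \ref{iter}(ii) concludes the proof.
\end{proof}

\subsection{Main Results}
Assume (H1) and (H2). Let $\bar u$ be an optimal control and $\bar X$ its state. Derivatives written without arguments are evaluated along $(\bar X,\bar u)$.

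As in \cite{P,BJ}, we define the first adjoint pair by duality. For $\Xi,\Psi\in\LL^2$ let $z=U\star(b_xz+\Xi,\beta_xz+\Psi)$. By Lemma \ref{iter} there is a weight $w^0\ge1$ such that the left side of
\begin{equation}\label{adj1}
\E\Big[\Phi_x\cdot z_T+\int_0^Tf_x\cdot z_t\,\d t\Big]=\E\int_0^T(p_t\cdot\Xi_t+q_t\cdot\Psi_t)\,\d t
\end{equation}
is continuous in $(\Xi,\Psi)$ for $\|\cdot\|_{w^0}$. On progressive processes this norm does not change if $w^0_t$ is replaced by $\bar w_t=\E[w_t^0|\F_t]$. The Riesz theorem gives a unique progressive pair $(p,q)$ which satisfies \eqref{adj1} and
\begin{equation}\label{pint}
\E\int_0^T\varpi_t^2\,\bar w_t^{-1}\,\d t<\infty,\qquad\varpi=1+|p|+|q| .
\end{equation}
In particular $p,q\in L^\alpha_\FF$ for all $\alpha<2$. The Hamiltonian is
\[
\Ham(t,x,v)=f(t,x,v)+p_t\cdot b(t,x,v)+q_t\cdot\beta(t,x,v).
\]
We write $\delta b_t(v)=b(t,\bar X_t,v)-b(t,\bar X_t,\bar u_t)$, and likewise $\delta\beta_t(v)$ and $\delta\Ham_t(v)$.

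Peng's generator in the frame $g\in G$, and its average, are
\begin{align*}
\Gamma_t(g,P,Q)&=(b_x^g)^*P+Pb_x^g+(\beta_x^g)^*P\beta_x^g+(\beta_x^g)^*Q+Q\beta_x^g+\Ham_{xx}^g,\\
\bar\Gamma_t(P,Q)&=\int_G\Gamma_t(g,P,Q)\,\d g .
\end{align*}
Invariance of the Haar measure gives
\begin{equation}\label{cov}
\bar\Gamma_t(P^g,Q^g)=\bar\Gamma_t(P,Q)^g,\qquad g\in G .
\end{equation}
Taking $g\in Z$, and using $\overline G=G$, we see that $\bar\Gamma_t$ maps $\mathbb S\times\mathbb S$ into $\mathbb S$. The second adjoint equation is
\begin{equation}\label{adj2}
\left\{\begin{aligned}
-\d(\Theta_tP_t)&=\Theta_t\bar\Gamma_t(P_t,Q_t)\,\d t-\Theta_tQ_t\,\d W_t-\d K_t,\\
P_T&=[\Phi_{xx}],
\end{aligned}\right.
\end{equation}
where $K$ is a martingale orthogonal to $W$.

\begin{lemma}\label{bsde}
Equation \eqref{adj2} has a unique $\mathbb S\times\mathbb S$-valued solution $(P,Q)$ such that, for all $1<\alpha<2$, $P,Q\in L^\alpha_\FF$ and both martingale terms are $L^\alpha$-martingales. The map $t\mapsto P_t\in L^\alpha(\Omega)$ is continuous for these $\alpha$.
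\end{lemma}

The proof is in the Appendix. We now describe the perturbation of $\bar u$. Fix $0<t_*<t^*<T$ and an admissible control $v$ equal to $\bar u$ outside $(t_*,t^*]$. Write $\delta b_t=\delta b_t(v_t)$, and similarly for $\beta$ and $\Ham$. For $N\ge1$ let
\[
\ep=2^{-N},\qquad\chi=1_{[0,\pi)^N}\quad\text{on }\ \mathbb T^N=(\R/2\pi\mathbb Z)^N .
\]
Divide $(t_*,t^*]$ into intervals $I_l=(t_{l-1},t_l]$ of equal length $h$. To each of them attach an element $\boldsymbol\psi_l\in C_c^\infty((0,t_*/2);\R^m)^N$ and a parameter $\vartheta_l\in\mathbb T^N$. Put
\[
\theta_l=\vartheta_l-B(\boldsymbol\psi_l),\qquad\chi_t=\sum_l\chi(\theta_l)1_{I_l}(t),\qquad
u_t=\begin{cases}v_t&\text{if }\chi_t=1,\\ \bar u_t&\text{if }\chi_t=0.\end{cases}
\]
For each value of $\vartheta=(\vartheta_l)$ the control $u$ is admissible. By Lemma \ref{iter}, $X^u$ depends continuously on $\vartheta$ in $\LL^2$. We take the $\vartheta_l$ independent and uniform, and from now on $\E$ and all norms include the average over $\vartheta$. Then the $\theta_l$ are independent, uniform, and independent of $(B,W)$. Thus the joint law of $(u,B,W)$ does not depend on the $\boldsymbol\psi_l$. The state does depend on them, and the following proposition makes use of this freedom. It is the main step of the paper, and is proved in the Appendix.

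\begin{proposition}\label{key}
Let $g_0\in S$ and let $w$ be a weight. For each $N$ one can choose $h$, the $\boldsymbol\psi_l$, and an $\R^d$-valued process $y$, which lies in $\bigcap_\alpha\LL^\alpha$ for each $\vartheta$, such that
\begin{gather}
\E\int|y_t|^6\mu(\d t)\le C\ep^3,\qquad\|\chi y\|_w\le C\ep,\label{ka}\\
\big\|U\star(b_xy+\chi\,\delta b,\ \beta_xy+\chi\,\delta\beta)-y\big\|_w\le C\ep,\label{kb}\\
\E\Big[\la\Phi_{xx}y_T,y_T\ra+\int_0^T\la\Ham_{xx}y_t,y_t\ra\d t\Big]\le\ep\,\E\int_0^T\la P_tg_0\delta\beta_t,g_0\delta\beta_t\ra\,\d t+o(\ep).\label{kc}
\end{gather}
Here $C$ does not depend on $N$, and $o(\ep)$ refers to $N\to\infty$.
\end{proposition}

We can now prove the maximum principle.

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $\bar u$ be optimal for \eqref{state}--\eqref{cost}. Let $(p,q)$ and $(P,Q)$ be given by \eqref{adj1} and \eqref{adj2}. Then, for almost every $(t,\omega)$,
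\begin{equation}\label{mp}
\delta\Ham_t(v)+\frac12\big\la P_t\,g\,\delta\beta_t(v),\,g\,\delta\beta_t(v)\big\ra\ge0\qquad\text{for all }v\in\UU\text{ and all }g\in G .
\end{equation}
\end{theorem}
\begin{proof}
\textbf{Step 1.} Fix $g_0\in S$ and take $u$ and $y$ from Proposition \ref{key}, for a weight to be specified. Put $\tilde X=X^u-\bar X$ and $r=\tilde X-y$, and let $\rho$ be the process in \eqref{kb}. By (H2),
\[
r=\rho+U\star(\Xi,\Psi),\qquad|\Xi|+|\Psi|\le L\big(|r|+|y|^2+\chi|y|\big),
\]
where $L$ depends only on the coefficients. We choose the weight $w'$ which Lemma \ref{iter}(i) associates with $w^0$ and $L$. By \eqref{ka} and H\"older's inequality, $\||y|^2\|_w=O(\ep)$ for every weight $w$. Hence
\begin{equation}\label{rem}
\|r\|_{w^0}\le C\ep,\qquad\||y|^2\|_{w^0}\le C\ep,\qquad\|\chi y\|_{w^0}\le C\ep ,
\end{equation}
where for the last bound we arrange that $w'\ge w^0$.

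\textbf{Step 2.} Applying \eqref{adj1} with $z=\tilde X$, and averaging $J(u)-J(\bar u)\ge0$ over $\vartheta$, we get
\begin{equation}\label{exp}
0\le\E\big[\Phi(X^u_T)-\Phi(\bar X_T)-\Phi_x\cdot\tilde X_T\big]+\E\int_0^T\big[\Ham(t,X^u,u)-\Ham(t,\bar X,\bar u)-\Ham_x\cdot\tilde X\big]\d t .
\end{equation}
Let $\omega_t(\cdot)$ be the sum of the moduli of continuity of $b_{xx},\beta_{xx},f_{xx}$ at the point $\bar X_t$, with the control $\bar u_t$. It is uniformly bounded. By Taylor's formula, the last integrand differs from $\chi\,\delta\Ham+\frac12\la\Ham_{xx}y,y\ra$ by at most
\[
C\varpi\Big(\chi\,(|y|+|r|)+|r|\min(1,|y|+|r|)+|y|^2\omega_t(|y|)\Big).
\]
By the Cauchy--Schwarz inequality and \eqref{rem}, the integral of this error is at most
\[
C\ep\Big(\E\int_0^T\frac{\varpi^2}{\bar w}\big(\chi+\min(1,|y|+|r|)+\omega_t(|y|)\big)^2\d t\Big)^{1/2}.
\]
The inner bracket is bounded and tends to zero in measure. The function $\varpi^2/\bar w$ is integrable by \eqref{pint} and does not depend on $N$. So the error is $o(\ep)$. In the same way the first term of \eqref{exp} is $\frac12\E\la\Phi_{xx}y_T,y_T\ra+o(\ep)$.

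\textbf{Step 3.} We have $\E\int\chi\,\delta\Ham\,\d t=\ep\,\E\int\delta\Ham\,\d t$. Insert \eqref{kc}, divide by $\ep$ and let $N\to\infty$:
\[
\E\int_0^T\Big(\delta\Ham_t+\frac12\la P_tg_0\delta\beta_t,g_0\delta\beta_t\ra\Big)\d t\ge0 .
\]
Take $v$ equal to a fixed point of $\UU$ on an arbitrary progressive subset of $(t_*,t^*]\times\Omega$, and to $\bar u$ elsewhere. This gives \eqref{mp} almost everywhere for that point and for $g_0$. Separability and continuity give it for all points of $\UU$ and $S$ at once. Finally, $G=ZS$ and $P_t$ commutes with $Z$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, the following hold almost everywhere, for all $v\in\UU$.

(i) If $G\supset SU(d)$, then
\[
\delta\Ham_t(v)+\tfrac12\lambda_{\min}(P_t)\,|\delta\beta_t(v)|^2\ge0 .
\]
For $m\ge2$, the condition $G\supset SU(d)$ holds on an open dense set of $m$-tuples of symmetric matrices.

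(ii) If the $A_k$ have no nontrivial common invariant subspace in $\C^d$, then
\[
\delta\Ham_t(v)+\tfrac12P^0_t\,|\delta\beta_t(v)|^2\ge0 .
\]
Here $(P^0,Q^0)=d^{-1}(\tr P,\tr Q)$ solves the scalar equation of the form \eqref{adj2}, with $\lambda=(\tr A_k/d)_k$, terminal value $\Delta\Phi/d$ and generator
\[
d^{-1}\big\{(2\tr b_x+\tr\beta_x^*\beta_x)P^0+2(\tr\beta_x)Q^0+\Delta_x\Ham\big\}.
\]
\end{corollary}
\begin{proof}
(i) The case $d=1$ is trivial. For $d\ge2$ the group $SU(d)$ is transitive on the unit sphere of $\C^d$, which gives the inequality. Now suppose that the $d(d-1)$ differences of eigenvalues of $A_1$ are distinct, and that $A_2$ has no zero entry off the diagonal in an eigenbasis of $A_1$. This is an open dense condition. Applying polynomials in $\mathrm{ad}\,A_1$ to $A_2$ we obtain all off-diagonal matrix units. So the complexified Lie algebra of $G$ contains $\mathfrak{sl}(d,\C)$, and $G\supset SU(d)$.

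(ii) By Schur's lemma, $\int_GM^g\d g=(\tr M/d)I$. Average \eqref{mp} over $G$, and take the trace in \eqref{adj2}.
\end{proof}

\section{Comparison with the Classical Case and Conclusion}
If all $A_k$ vanish, then $G=\{I\}$, $\Theta_t$ is the identity, and Theorem \ref{main} is Peng's principle. If $d=m=1$, conjugation by $G$ is trivial. Then $\Theta_tP_t$ is the second adjoint process of \cite{BJ}, and \eqref{mp} is their inequality before the Girsanov transformation, for a constant noise coefficient and $H>1/2$. Whenever the $A_k$ commute we have $G=Z$, and \eqref{mp} does not depend on $g$.

For noncommuting matrices, the next example shows that the rotation changes the set of optimal controls. It also shows that the smallest eigenvalue gives the correct threshold for weak noise. Let $d=m=2$, $\sigma\ge0$, $\UU=\{0,1\}$, $x_0=0$, $b=0$, and
\[
A_1=\sigma\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad A_2=\sigma\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\beta=\begin{pmatrix}u\\0\end{pmatrix},\quad\Phi=\cos x_2-\cos x_1,\quad f=\tfrac12c_tu,
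\]
with $c\in L^1_\FF$. For $\bar u=0$ we have $\bar X=0$, $J(\bar u)=0$, $p=q=0$ and $P=\mathrm{diag}(1,-1)$.

If $\sigma=0$, the second coordinate of every state vanishes, so $\bar u$ is optimal as soon as $c\ge0$. If $\sigma>0$, then $G=SU(2)$, and by Corollary \ref{cor} optimality of $\bar u$ requires $c\ge1$. Conversely, $\Phi(x)\ge-|x|^2/2$, and \eqref{energy} gives
\[
J(u)\ge\frac12\E\int_0^T(c_t-c_t^\sigma)u_t\,\d t,\qquad c_t^\sigma=e^{C_0\sigma^2+\sigma L_{t,T}} .
\]
Thus $\bar u$ is optimal if $c\ge c^\sigma$, and the adapted integrable process $c^\sigma$ decreases to $1$ as $\sigma\downarrow0$.

We finally show that symmetry is the natural hypothesis for $H>1/2$. Let the $A_k$ be arbitrary real matrices. Suppose that \eqref{state}, with $x_0=0$, $\beta=0$ and $b=b_t$, has a solution for every bounded progressive process $b$. The computation in Proposition \ref{wp} gives
\[
\E[e^{iB(\psi)}X_t]=\int_0^tM_{t,s}(i\psi^\sharp)\,\E[e^{iB(\psi)}b_s]\,\d s .
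\]
So the linear map $b\mapsto X$ is well defined and closed, hence bounded from $L^\infty_\FF$ to $L^2_\FF$. Complexify it and take $b=1_{[T/4,T/2]}e^{-iB(\psi)}x$, with $x\in\C^d$ and $\psi$ supported in $(0,T/8)$. This yields
\[
\Big\|\int_{3T/4}^T\int_{T/4}^{T/2}M_{t,s}(i\ell)\,\d s\,\d t\Big\|\le C
\]
for $\ell=\psi^\sharp$, and by Lemma \ref{memory} for every real $\ell\in L^1$. Taking $\ell$ supported in $[T/2,3T/4]$, we find that the $e^{i\theta A_k}$ generate a bounded group. Such a group preserves a positive definite Hermitian form. All $A_k$ are symmetric for the real part of this form.

Hence, after a change of basis, Theorem \ref{main} covers every family of constant noise matrices for which the state equation with $H>1/2$ is solvable for all bounded drifts. It is a necessary condition only, and we make no general claim of sufficiency.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{prop}]
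For (i) we may freeze $W$. Fix $s<t$. We split the noise into the part determined by $\F^B_s$ and an independent part. The first is treated by an energy estimate and the second by a chaos expansion.

\textbf{Step 1.} Let $\mathsf P$ be the orthogonal projection of $\HH$ on the closure of the functions supported in $[0,s]$, and let $(e_k)$ be the standard basis of $\R^m$. We claim that
\begin{equation}\label{eta}
\mathsf P(e_k1_{(s,r]})=\int_s^r\eta^k_{r'}\,\d r',\qquad|\eta_r^k|\le C(r-s)^{H-1}.
\end{equation}
This statement only involves the covariance, so we may use the Mandelbrot--Van Ness representation by a two-sided Brownian motion $\tilde W$. The conditional expectation of $B^k_r-B^k_s$ given the increments of $\tilde W$ up to $s$ has derivative $c_H\int_{-\infty}^s(r-x)^{H-3/2}\d\tilde W^k_x$, whose $L^2$ norm is $C(r-s)^{H-1}$. Projecting once more gives \eqref{eta}. It follows that $(\mathsf P\varphi)^\sharp_k(r)=\la\varphi,\eta^k_r\ra_\HH$ for $r>s$.

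Put
\[
L_{s,t}=\sum_k\int_s^t|B(\eta_r^k)|\,\d r,\qquad\theta=\sum_k\int_s^t|\eta_r^k|\,\d r\le C(t-s)^H .
\]
Let $\pi_{s,t}$ be the law of $\pm am\,\eta^k_r/\varrho(r)$, where the sign and $k$ are uniform and $r$ has density $\varrho(r)=H(r-s)^{H-1}(t-s)^{-H}$ on $(s,t)$. It is carried by a ball of radius $C(t-s)^H$. By Jensen's inequality,
\begin{equation}\label{jensen}
e^{aL_{s,t}}\le\int e^{|B(\psi')|}\pi_{s,t}(\d\psi')\le C\int\Ex(\psi')\,\pi_{s,t}(\d\psi').
\end{equation}

\textbf{Step 2.} Let $\mathcal D$ be the space of $\F^B_s$-measurable random vectors whose chaos components $\xi_n$ satisfy $\|\xi\|_{(c)}^2=\sum_nc^{2n}\E|\xi_n|^2<\infty$ for all $c\ge1$. By hypercontractivity, $\mathcal D\subset\mathbb D^{1,\alpha}$ for all $\alpha<\infty$. Let $\mathcal I_n$ be the multiple integral and $\diamond$ the Wick product. Since $(n+j)!\le2^{n+j}n!\,j!$,
\begin{equation}\label{wick}
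\|\mathcal I_n(f)\diamond\xi\|_{(c)}\le(\sqrt2c)^n\sqrt{n!}\,|f|\,\|\xi\|_{(\sqrt2c)} .
\end{equation}
Let $\ell\in L^1([s,t];\R^m)$. By \eqref{wick} the Picard series of
\[
\partial_rY_r=\sum_kA_k(r)\big(B(\eta_r^k)\diamond Y_r+\ell_k(r)Y_r\big)
\]
converges in $\mathcal D$, its $n$-th term being $O(C^n/\sqrt{n!})$ in each norm. Call the evolution operators $R_{r',r}$. With $\ell'=(\mathsf P\varphi)^\sharp+\ell$, they satisfy
\begin{equation}\label{past}
\E[\Ex(\varphi)R_{r',r}\xi]=M_{r',r}(\ell')\,\E[\Ex(\varphi)\xi].
\end{equation}

Let $\omega_r=\exp(a\sum_k\int_r^t|B(\eta^k_{r'})|\d r')$. It has all moments, and $|D\omega_r|\le a\theta\omega_r$. We have $B(\eta)\diamond Y=B(\eta)Y-D_\eta Y$. For Hermitian $A$ we also have $2\,\mathrm{Re}\la AD_\eta Y,Y\ra=D_\eta\la AY,Y\ra$. Gaussian integration by parts therefore gives
\begin{align*}
\frac{\d}{\d r}\E[\omega_r|Y_r|^2]&=\E[\dot\omega_r|Y_r|^2]+\sum_k\E\Big[\big(\omega_rB(\eta_r^k)+D_{\eta^k_r}\omega_r+2\ell_k\omega_r\big)\la A_kY_r,Y_r\ra\Big]\\
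&\le\sum_k\big(a^2\theta|\eta_r^k|+2a|\ell_k(r)|\big)\,\E[\omega_r|Y_r|^2].
\end{align*}

\textbf{Step 3.} For $\xi\in\mathcal D$ and $s<r_1<\dots<r_n<t$ put
\[
f_n(r_1,k_1;\dots;r_n,k_n)=R_{t,r_n}A_{k_n}(r_n)R_{r_n,r_{n-1}}\cdots A_{k_1}(r_1)R_{r_1,s}\xi ,
\]
and extend $f_n$ symmetrically to $(s,t)^n$. Step 2, applied on each subinterval, yields
\[
\E|f_n|^2\le a^{2n}\Sigma,\qquad\Sigma=\exp\Big(a^2\theta^2+2a\sum_k\|\ell_k\|_{L^1}\Big)\E[e^{aL_{s,t}}|\xi|^2].
\]
The kernel of $\HH$ is positive, so the squared norm of $f_n$ in $\HH^{\otimes n}\otimes L^2(\F^B_s;\C^d)$ is at most $(ma^2(t-s)^{2H})^n\Sigma$. The variables $B((I-\mathsf P)\varphi)$ are independent of $\F_s^B$. Using multiple integrals with respect to them, set
\[
\xi^\ell=\sum_{n\ge0}\frac1{n!}\mathcal I_n\big((I-\mathsf P)^{\otimes n}f_n\big).
\]
This vector is $\F^B_t$-measurable, and
\begin{equation}\label{xil}
\E|\xi^\ell|^2\le e^{ma^2(t-s)^{2H}}\Sigma,\qquad\E[\Ex(\varphi)\xi^\ell]=M_{t,s}(\varphi^\sharp+\ell)\,\E[\Ex(\varphi)\xi].
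\end{equation}
Indeed, by \eqref{past} the series for $\E[\Ex(\varphi)\xi^\ell]$ is the Duhamel expansion of $M_{t,s}(\ell'+\ell'')\E[\Ex(\varphi)\xi]$ in powers of $\ell''=((I-\mathsf P)\varphi)^\sharp$. By density, \eqref{xil} extends to all $\F_s^B$-measurable $\xi$ with $\Sigma<\infty$. Taking $\ell=0$ proves the existence of $U_{t,s}\xi$ and \eqref{energy}. Measurability in $(s,t)$ follows from \eqref{symbol} and Pettis' theorem.

Since $\E[\Ex(\varphi)\tau_\psi\xi]=\E[\Ex(\varphi+\psi)\xi]$, the second identity in \eqref{xil} shows that $\tau_\psi U_{t,s}\xi=(\tau_\psi\xi)^\ell$ with $\ell=\psi^\sharp$, provided the right side of \eqref{reg} is finite. Now \eqref{xil}, \eqref{var} and \eqref{jensen} give \eqref{reg} with $\alpha=2$. This proves (i). In particular,
\begin{equation}\label{L4}
\E[\Ex(\psi)|U_{t,s}\xi|^2]\le Ce^{C|\psi|^2}\|\xi\|_{L^4}^2 .
\end{equation}

\textbf{Step 4.} By \eqref{L4} and density, it suffices to prove (ii) for $\xi\in\mathcal D$. By \eqref{symbol} and \eqref{wick},
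\[
U_{t,s}\xi=\sum_n\frac1{n!}\mathcal I_n(a_n)\diamond\xi ,
\]
where $a_n$ is the symmetric extension to $(s,t)^n$ of $A_{k_n}(r_n)\cdots A_{k_1}(r_1)$. The series converges uniformly over matrices bounded by $a$. Tensor products of bounded weakly-$*$ convergent sequences converge weakly-$*$. Hence $a_n^j-a_n$, and also its tensor product with its conjugate, tend weakly-$*$ to zero. The kernel of $\HH$ is integrable, so $a_n^j\to a_n$ in the norm of $\HH^{\otimes n}$. This proves (ii).

For (iii), put $\varkappa=\kappa\alpha$. Girsanov's theorem gives
\[
\E\big[\Ex(\psi)|\Ex(\phi)^\kappa\tau_{-\phi}\xi|^\alpha\big]=e^{\varkappa\la\psi,\phi\ra_\HH+\varkappa(\varkappa-1)|\phi|^2/2}\,\E\big[\Ex(\psi+(\varkappa-1)\phi)|\xi|^\alpha\big].
\]
Since $|\phi|=|\lambda^\iota|(t-s)^H$, summing over the blocks gives \eqref{reg}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{iter}]
Weights are $\F_T^B$-measurable. The H\"older and Burkholder--Davis--Gundy inequalities, applied conditionally on $B$, and \eqref{reg} therefore give
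\[
\|R\star(\Xi,\Psi)\|^\alpha_{\alpha,w}\le C\big(\|\Xi\|^\alpha_{\alpha,\K w}+\|\Psi\|^\alpha_{\alpha,\K w}\big).
\]
Here $(\K w)_T=0$ and, for $s<T$,
\[
(\K w)_s=\int_{(s,T]}\iint e^{C|\psi|(t-s)^H}\Ex(\psi+\psi')\,\pi_{s,t}(\d\psi')\,\nu_t(\d\psi)\,\mu(\d t).
\]
In $\K^nw$ one integrates over a set of times $t_0>\dots>t_n=s$ of measure at most $C^n/(n-1)!$. Because $H>1/2$, we have $\sum_j(t_{j-1}-t_j)^H\le C\sqrt n$. So $\psi$ is displaced by at most $C\sqrt n$, and the product of the exponential factors is at most $\exp(|\psi|^2+Cn)$. The kernel $\nu^n$ of $\K^nw$ thus satisfies
\[
\int e^{c|\psi|^2}\nu_s^n(\d\psi)\le\frac{C_c^n}{(n-1)!}\sup_t\int e^{(2c+1)|\psi|^2}\nu_t(\d\psi).
\]
Hence $\sum_nC^n\K^nw$ is a weight for every $C$.

In (i) we have $\|X\|_{\alpha,w}^\alpha\le C(\|\rho\|_{\alpha,w}^\alpha+\|\Upsilon\|_{\alpha,\K w}^\alpha+\|X\|_{\alpha,\K w}^\alpha)$, with $C$ independent of $w$. We iterate this inequality. The remainder $C^n\|X\|^\alpha_{\alpha,\K^nw}$ is the general term of a convergent series, so it tends to zero. In (ii), the Picard iterates satisfy
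\[
\|X^{n+1}-X^n\|^\alpha_{\alpha,w}\le C^n\|X^1-X^0\|^\alpha_{\alpha,\K^nw}\le2^{-n}\|X^1-X^0\|^\alpha_{\alpha,w''},
\]
where $w''=\sum_n(2C)^n\K^nw$. Uniqueness follows from (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{bsde}]
Equip $\mathbb S$ with the trace inner product, denoted by a colon. Define bounded progressive operators $\mathcal L_t,\mathcal M_t$ on $\mathbb S$ by
\[
\big(\bar\Gamma_t(P,Q)-\bar\Gamma_t(0,0)\big):Y=P:\mathcal L_tY+Q:\mathcal M_tY .
\]
The adjoint $\Theta_t^*$ acts on the block $\iota$ as $\Ex(\lambda^\iota_t)^2\tau_{-\lambda_t^\iota}$. Hence $R_{t,s}=\Theta_t^*(\Theta_s^*)^{-1}$ is the family of Lemma \ref{prop}(iii) with $\kappa=2$. For $\mathbb S$-valued $\Xi,\Psi\in L^{\alpha'}_\FF$, $\alpha'>2$, let
\[
Y=R\star(\mathcal LY+\Xi,\ \mathcal MY+\Psi).
\]
By Lemma \ref{iter}, $Y$ depends continuously on $(\Xi,\Psi)$ in $\LL^\alpha$ for $2<\alpha<\alpha'$. The process $\bar\Gamma(0,0)$ has all moments of order less than $2$. By duality there is a unique pair $(P,Q)\in\bigcap_{\alpha<2}L^\alpha_\FF$ with
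\begin{equation}\label{dual2}
\E\Big[\Phi_{xx}:Y_T+\int_0^T\bar\Gamma_t(0,0):Y_t\,\d t\Big]=\E\int_0^T(P:\Xi+Q:\Psi)\,\d t .
\end{equation}
Take $Y=\Theta^*\hat Y$, where $\hat Y=\int_0^\cdot\hat\Xi\,\d t+\int_0^\cdot\hat\Psi\,\d W$ with bounded $\hat\Xi,\hat\Psi$. This corresponds to $\Xi=\Theta^*\hat\Xi-\mathcal LY$ and $\Psi=\Theta^*\hat\Psi-\mathcal MY$, and \eqref{dual2} becomes
\[
\E\Big[\Theta_T\Phi_{xx}:\hat Y_T+\int_0^T\Theta_t\bar\Gamma_t(P,Q):\hat Y_t\,\d t\Big]=\E\int_0^T(\Theta P:\hat\Xi+\Theta Q:\hat\Psi)\,\d t .
\]
Let $\hat P_t=\E[\Theta_T\Phi_{xx}+\int_t^T\Theta_s\bar\Gamma_s(P,Q)\d s\,|\,\F_t]$. Write its martingale part as $\int\hat Q\,\d W+K$, where $K$ is an integral against $W^0$. The product rule gives the last identity with $(\hat P,\hat Q)$ in place of $(\Theta P,\Theta Q)$. Hence these pairs coincide, which proves \eqref{adj2}. The version $P_t=\Theta_t^{-1}\hat P_t$ has the stated continuity. Conversely, the product rule shows that any solution of \eqref{adj2} satisfies \eqref{dual2} for bounded $\Xi,\Psi$. This gives uniqueness.
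\end{proof}

For the last proof we need compactness in the variable $B$ alone. Call a set of random vectors or matrices \emph{$B$-compact} if it is bounded in every $L^\alpha$, $\alpha<\infty$, and if for each $\delta>0$ it lies within $L^2$ distance $\delta$ of $E\otimes L^2(\F^W_T)$, for some finite-dimensional space $E\subset L^2(\F^B_T)$.

\begin{lemma}\label{compact}
(i) A single variable with all moments is $B$-compact. Sums and products of $B$-compact sets are $B$-compact, and so are their images under $V_{t,s}$.

(ii) The convergence in Lemma \ref{prop}(ii) is uniform on $B$-compact sets of $\F_s$-measurable vectors.

(iii) Let $\Psi^j$, $j\ge1$, be progressive for $(\F^B_T\vee\F^W_s)_s$, with all moments bounded in $j$ and $s$. If $\{\Psi_s^j\}_j$ is $B$-compact for each $s$, then so are $\{\int\Psi^j\d s\}_j$ and $\{\int\Psi^j\d W\}_j$.
\end{lemma}
\begin{proof}
Let $\mathcal B_n$ be finite $\sigma$-fields increasing to $\F^B_s$, and let $\mathsf E_n=\E[\,\cdot\,|\mathcal B_n\vee\F^W_T]$. On a $B$-compact set of $\F_s^B\vee\F^W_T$-measurable variables, $\mathsf E_n\xi\to\xi$ uniformly in $L^2$, and by interpolation in every $L^\alpha$. Moreover $\mathsf E_n\xi=\sum_O1_O\zeta_O$. Here $O$ runs over the atoms of $\mathcal B_n$, and the $\zeta_O$ are functionals of $W$ which are bounded in every $L^\alpha$ for fixed $n$. Propagators act only on the finitely many factors $1_O$. Together with \eqref{L4}, this proves (i) and (ii).

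For (iii) take $s=T$. The operator $\mathsf E_n$ commutes with both integrals. So the squared $L^2$ norm of $I-\mathsf E_n$ applied to either of them is at most $C\int\sup_j\E|(I-\mathsf E_n)\Psi^j_r|^2\d r$. This tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Given $N$, we choose in turn a finite set $\Lambda$ of Fourier modes, a small mesh $h$, and a large index $j$ which measures the speed of rotation. Constants $C$ and $C_\alpha$ do not depend on $N,\Lambda,h,j$.

\textbf{Step 1: the modes.} The Fourier coefficients of $\chi$ satisfy $\hat\chi(0)=\ep$ and $\sum_n|\hat\chi(n)|^2=\ep$. Choose a finite set $\Lambda=-\Lambda\subset\mathbb Z^N\setminus\{0\}$ such that
\begin{equation}\label{trunc}
\sum_{n\notin\Lambda}|\hat\chi(n)|^2\le2\ep^2 .
\end{equation}
From each pair $\pm n\in\Lambda$ having a coordinate of modulus one, select one vector, and call the resulting set $\Lambda_0$. These vectors are primitive, so no two are parallel. The vectors with no coordinate of modulus one contribute $(\frac12-\frac2{\pi^2})^N=o(\ep)$ to $\sum|\hat\chi(n)|^2$. Hence
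\begin{equation}\label{mass}
\sum_{n\in\Lambda_0\cup-\Lambda_0}|\hat\chi(n)|^2=\ep+o(\ep).
\end{equation}
By Lemma \ref{group} there is $\hat g\in G_\Lambda$ equal to $g_0$ on $\Lambda_0$, and therefore to $\overline{g_0}$ on $-\Lambda_0$.

\textbf{Step 2: the profiles.} Fix $h$ and $l$. Choose step functions $g^{l,j}:[t_*,T)\to G_\Lambda$, equal to the identity on $[t_*,t_l]$, such that for every continuous function $F$ on $G_\Lambda$
\begin{equation}\label{equi}
F(g^{l,j}_\cdot)\longrightarrow\int_{G_\Lambda}F\quad\text{weakly-$*$ in }L^\infty(t_l,T),\qquad j\to\infty .
\end{equation}
For instance, cut $(t_l,T)$ into $j^2$ equal pieces and run cyclically through the first $j$ terms of an equidistributed sequence in $G_\Lambda$.

For $n\in\Lambda$ abbreviate $g_t=g_t^{l,j}(n)$, and let $\xi_l=\int_{I_l}\delta\beta\,\d W$. Let $z=z^{n,l,j}$ vanish before $t_l$ and solve, for $t\ge t_l$,
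\begin{equation}\label{prof}
z_t=V_{t,t_l}\xi_l+V\star(b_x^gz,\beta_x^gz)_t .
\end{equation}
Since $V$ is $\alpha$-regular for every $\alpha$, Lemma \ref{iter} bounds $z$ in every $\LL^\alpha$. Inserting these bounds in \eqref{prof}, we get
\begin{equation}\label{zb}
\sup_t\|z_t^{n,l,j}\|_{L^\alpha}\le C_\alpha\sqrt h,\qquad\alpha<\infty .
\end{equation}
In the same way, the Picard iterates converge at each $t$ in every $L^\alpha$, uniformly in $j$. By Lemma \ref{compact} and induction, each iterate at time $t$ ranges over a $B$-compact set as $j$ varies. Hence $\{z_t^{n,l,j}\}_j$ is $B$-compact for every $t$.

For $t'>t\ge t_l$ we have $z_{t'}=V_{t',t}z_t+O(\sqrt{t'-t})$ in $L^2$, uniformly in $j$. Lemma \ref{compact}(ii) and interpolation therefore give
\begin{equation}\label{eqc}
\lim_{t'\downarrow t}\ \sup_j\|z_{t'}^{n,l,j}-z_t^{n,l,j}\|_{L^6}=0 .
\end{equation}

\textbf{Step 3: definition of $y$ and proof of \eqref{ka}.} The profiles do not depend on the value of $g^{l,j}$ at $T$. We set $g_T^{l,j}=c\hat g$, with $c\in Z_\Lambda$ chosen so that
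\begin{equation}\label{term}
\sum_{n\in\Lambda}|\hat\chi(n)|^2\,\E\big\la\Phi_{xx}^{c(n)\hat g(n)}z_T^{n,l,j},z_T^{n,l,j}\big\ra\le\sum_{n\in\Lambda}|\hat\chi(n)|^2\,\E\big\la P_T^{\hat g(n)}z_T^{n,l,j},z_T^{n,l,j}\big\ra .
\end{equation}
This is possible because the right side is the average of the left side over $Z_\Lambda$. By Lemma \ref{gauge}(ii) we choose $\boldsymbol\psi_l=\boldsymbol\psi_l^j$ with
\begin{equation}\label{close}
\int_{[t_*,T]}\big\|\gamma_t^{n\cdot\boldsymbol\psi_l}-g_t^{l,j}(n)\big\|\,\mu(\d t)\le1/j,\qquad n\in\Lambda .
\end{equation}
Define
\[
y=\sum_lY^l,\qquad Y_t^l=\sum_{n\in\Lambda}\hat\chi(n)\,e^{in\cdot\theta_l}\,g_t^{l,j}(n)\,z_t^{n,l,j}.
\]
The terms $n$ and $-n$ are complex conjugates, so $y$ is real. Given $(B,W)$, the vectors $Y_t^l$ are independent and centered, with second moments $\sum_n|\hat\chi(n)|^2|z^{n,l,j}_t|^2$. Rosenthal's inequality \cite{R} states that independent centered vectors satisfy $\E|\sum Y^l|^6\le C(\sum\E|Y^l|^2)^3+C\sum\E|Y^l|^6$. We apply it conditionally and use \eqref{zb}:
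\[
\E|y_t|^6\le C\Big(\sum_{n,l}|\hat\chi(n)|^2\|z_t^{n,l,j}\|_{L^6}^2\Big)^3+C\Big(\sum_{n\in\Lambda}|\hat\chi(n)|\Big)^6h^2\le C\ep^3
\]
if $h$ is small enough. For $t$ in the interior of $I_l$, the vector $y_t$ is a function of $B$, $W$ and $\theta_1,\dots,\theta_{l-1}$. Hence $\E[w_t\chi_t|y_t|^2]=\ep\,\E[w_t|y_t|^2]\le C\ep^2$. This proves \eqref{ka}.

\textbf{Step 4: proof of \eqref{kb}.} We first dispose of two terms. Write
\[
U\star(\chi\delta b,0)=\ep\,U\star(\delta b,0)+\sum_lU\star\big((\chi-\ep)\delta b1_{I_l},0\big).
\]
The $l$-th summand depends on $\vartheta$ only through $\vartheta_l$, and its average over $\vartheta_l$ is zero. Its norm is $O(h)$ by \eqref{L4}. So the summands are orthogonal, and $\|U\star(\chi\delta b,0)\|_w\le C(\ep+\sqrt h)$. Next, by \eqref{trunc} and Lemma \ref{iter}(i), the modes outside $\Lambda$ contribute $O(\ep)$ to $U\star(0,\chi\delta\beta)$. These include the mode $n=0$.

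What remains of the process in \eqref{kb} is $\sum_l\sum_{n\in\Lambda}\hat\chi(n)e^{in\cdot\vartheta_l}\rho^{n,l}$. Here, with $\psi=n\cdot\boldsymbol\psi_l$ and the abbreviations of Step 2,
\[
\rho^{n,l}=U\star\big(e^{-iB(\psi)}g\,b_x^gz,\ e^{-iB(\psi)}g\,(\beta_x^gz+\delta\beta1_{I_l})\big)-e^{-iB(\psi)}g\,z .
\]
We used that $g=I$ on $I_l$. The processes $\rho^{n,l}$ do not depend on $\vartheta$. By orthogonality it suffices to prove that
\begin{equation}\label{goal}
\lim_{h\to0}\ \limsup_{j\to\infty}\ \sum_l\|\rho^{n,l}\|_w^2=0,\qquad n\in\Lambda .
\end{equation}

Let $\Upsilon$ be the difference of two propagators, of matrices bounded by $a=\max_k\|A_k\|$, applied to a vector bounded in $L^4$. The Cauchy--Schwarz inequality and \eqref{L4} give
\begin{equation}\label{interp}
\E[w_t|\Upsilon|^2]\le C\|\Upsilon\|_{L^2}\le C' .
\end{equation}
Thus $L^2$ convergence for fixed $(s,t)$ is enough for dominated convergence below.

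By \eqref{close} and \eqref{zb}, we may replace the three factors $e^{-iB(\psi)}g$ in $\rho^{n,l}$ by $e^{-iB(\psi)}\gamma^\psi$, with an error which vanishes as $j\to\infty$. By \eqref{conj} and \eqref{prof}, the resulting process has the same modulus as
\[
(U^\psi-V)\star(b_x^gz,\beta_x^gz)_t+\int_{I_l\cap[0,t]}\big(U^\psi_{t,s}-1_{\{t\ge t_l\}}V_{t,t_l}\big)\delta\beta_s\,\d W_s .
\]
By \eqref{equi} and \eqref{close}, the matrices of $U^\psi$ converge weakly-$*$ to $A_k$ on $I_l$ and to $C_k$ on $(t_l,T)$. Call the propagator of these limits $U^{(l)}$. For each $s\ge t_l$, the vectors $b_x^gz_s$ and $\beta_x^gz_s$ range over $B$-compact sets. So the first term tends to zero by Lemma \ref{compact}(ii). Consequently
\[
\lim_{j\to\infty}\sum_l\|\rho^{n,l}\|_w^2=\int\mu(\d t)\int_0^t\sum_l1_{I_l}(s)\,\E\Big[w_t\big|\big(U^{(l)}_{t,s}-1_{\{t\ge t_l\}}V_{t,t_l}\big)\delta\beta_s\big|^2\Big]\d s .
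\]
Fix $s<t$, let $I_l$ be the interval containing $s$, and let $h\to0$. Both $U^{(l)}_{t,s}$ and $V_{t,t_l}$ are propagators on $(s,t]$ of matrices equal to $C_k$ outside $(s,s+h]$. By Lemma \ref{prop}(ii), both send $\delta\beta_s$ to vectors converging to $V_{t,s}\delta\beta_s$. With \eqref{interp}, this proves \eqref{goal}.

\textbf{Step 5: proof of \eqref{kc}.} The functions $e^{in\cdot\theta_l}$ are orthonormal and independent of $(B,W)$. By \eqref{term}, the left side of \eqref{kc} is at most $\sum_{n\in\Lambda}|\hat\chi(n)|^2\sum_l\mathcal Q^{n,l,j}$, where
\[
\mathcal Q^{n,l,j}=\E\Big[\la P'_Tz_T,z_T\ra+\int_{t_l}^T\la\Ham_{xx}^{g_t}z_t,z_t\ra\,\d t\Big],\qquad(P',Q')=(P^{\hat g(n)},Q^{\hat g(n)}).
\]
Conjugation by $\hat g(n)$ commutes with $[\,\cdot\,]$ and with $\Theta_t$. By \eqref{cov}, $(P',Q')$ therefore satisfies the differential equation in \eqref{adj2}. By \eqref{prof}, $\zeta_t=V_t^{-1}z_t$ is an It\^o process on $[t_l,T]$:
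\[
\d\zeta_t=V_t^{-1}(b_x^gz_t)\,\d t+V_t^{-1}(\beta_x^gz_t)\,\d W_t .
\]
We apply It\^o's formula to $\la(\Theta_tP'_t)\zeta_t,\zeta_t\ra$. The local martingales are martingales, because $\zeta$ and its coefficients have all moments. Transforming each term back by \eqref{gir}, we obtain
\begin{equation}\label{ito}
\mathcal Q^{n,l,j}=\E\la P'_{t_l}\xi_l,\xi_l\ra+\E\int_{t_l}^T\big\la\big(\Gamma_t(g_t,P',Q')-\bar\Gamma_t(P',Q')\big)z_t,z_t\big\ra\,\d t .
\end{equation}

The function $\Gamma_t$ is polynomial in the entries of $g$ and $\bar g$. So the last term of \eqref{ito} is a finite sum of integrals
\[
\int_{t_l}^T\Big(F(g_t)-\int_GF\Big)\,\E\la\Upsilon_tz_t,z_t\ra\,\d t ,
\]
where the polynomial $F$ and the matrix process $\Upsilon\in L^{3/2}_\FF$ do not depend on $j$. We can approximate $\Upsilon$ by step functions of $t$. By \eqref{zb} and \eqref{eqc} we can do the same for $z$, uniformly in $j$, using its values at the right endpoints of a fine grid. Hence the functions $t\mapsto\E\la\Upsilon_tz_t,z_t\ra$, $j\ge1$, form a relatively compact subset of $L^1(t_l,T)$. By \eqref{equi}, the last term of \eqref{ito} tends to zero as $j\to\infty$.

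Finally, $P$ is uniformly continuous in $L^{3/2}$ and $\|\xi_l\|_{L^6}\le C\sqrt h$. Replacing $P'_{t_l}$ by $P'_{t_{l-1}}$ and using It\^o's isometry, we find
\[
\lim_{h\to0}\sum_l\E\la P'_{t_l}\xi_l,\xi_l\ra=\E\int_0^T\la P_t\,\hat g(n)\delta\beta_t,\hat g(n)\delta\beta_t\ra\,\d t .
\]
This limit is bounded uniformly in $n$ and $N$. For $n\in\Lambda_0\cup-\Lambda_0$ it equals $\E\int\la Pg_0\delta\beta,g_0\delta\beta\ra\d t$, because $P$ and $\delta\beta$ are real.

We now take $h\le\ep^2$ small enough for Step 3, and then $j$ large, so that the errors left in Steps 4 and 5 are at most $\ep^2$. Then \eqref{kb} holds, and \eqref{kc} follows from \eqref{mass}.
\end{proof}

\end{document}
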